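# Minimax Regret Sample Design with Many Treatments and Missing Outcome Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner must choose among $K$ treatments using a trial that can recruit from only a fraction $p$ of her target population. For $K=2$, Stoye (2007a) found that a finite sample achieves exactly the minimax regret of an infinite one, and that assignment by coin tosses is an optimal design. This paper treats arbitrary $K$, with the design as a choice variable. The results are: (i) An explicit knockout tournament achieves the infinite-sample value exactly. It uses about $\frac{\pi}{4}\big(\frac{Kp}{1-p}\big)^2$ subjects, and every design needs at least $\frac14\big(\frac{Kp}{1-p}\big)^2$. (ii) At smaller sample sizes $N$, minimax regret exceeds its limit by order $K/N$, in contrast to the order $\sqrt{K/N}$ of point identified problems. With many treatments, the excess is asymptotic to $Kp^2/(8(1-p)N)$. (iii) Fixed arm sizes and independent random assignment are polynomially suboptimal. Up to logarithms, they achieve only the square-root rate and need $K^3$ subjects to reach the limit. (iv) A single wave with arm sizes drawn by lottery achieves the fast rate up to a logarithmic factor, which is unavoidable.

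**Keywords.** Minimax regret, missing data, partial identification, experimental design, multiple treatments.

## 1 Introduction

Suppose that a planner has many candidate treatments and can test them only on volunteers. The volunteers represent a fraction $p$ of the people she will eventually treat, and nothing is known about how the others respond. Even an infinite trial would leave her with positive worst-case regret. How many subjects does she need to reach that level, or to come close to it, and how should she allocate them?

Stoye (2007a), building on Manski (2007), answered these questions for two treatments. Minimax regret reaches its limit at a finite sample size, and no design, adaptive or not, improves on tossing a fair coin for each subject. He left open the case of many treatments, for which he had solved the problem without sampling error (Stoye 2007b). The later exact finite sample theory of partial identification that I know of concerns two treatments (Stoye 2012; Yata 2021; Montiel Olea et al. 2023), as does the asymptotic theory of Montiel Olea et al. (2026). Finite sample work on many treatments, such as Manski and Tetenov (2016) and Chen and Guggenberger (2024), assumes point identification. There, regret $\varepsilon$ requires order $K/\varepsilon^2$ subjects, and a balanced trial loses at most a factor $\log K$ against the best adaptive one (Mannor and Tsitsiklis 2004; Even-Dar et al. 2006).

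Both lines of work suggest that design matters little. I show that it matters a great deal once many treatments and missing data occur together. Call the amount by which worst-case regret exceeds its infinite-sample value *excess regret*. For fixed $p\in[1/2,1)$, the required numbers of subjects have the following orders.

| Designs | Excess regret $\varepsilon\ge 2(1-p)/K$ | Excess regret $0$ |
|---|---|---|
| All | $K/\varepsilon$ | $K^2$ |
| One wave | $(K/\varepsilon)\log(2+K\varepsilon)$ | between $K^2$ and $K^3$ |
| Fixed arm sizes or independent assignment | $K/\varepsilon^2$, up to a factor $\log K$ | $K^3$, up to a factor $\log K$ |

The intuition is as follows. Let one treatment be better by $\Delta$ among volunteers and far better among everyone else. Overlooking it costs only $p\Delta$ more than when volunteers are uninformative, whereas finding it gains about $1-p$. It is therefore enough to find it with probability of order $\Delta$. The planner can do so by examining a random fraction $\Delta$ of the treatments with $1/\Delta^2$ subjects each, which takes $K/\Delta$ subjects. A balanced trial of that size sees no treatment clearly. The difficulties are to do this for all states at once and, at the limit, without any approximation error.

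Several tools are borrowed:

- Knockout tournaments with growing match lengths appear in Feige et al. (1994) and Falahatgar et al. (2017). The matches used here are noisy versions of Stoye's two-treatment rule. What is new is a calibration under which an exact regret inequality passes from one round to the next.
- Spreading effort over many scales is Levin's work investment strategy (see Goldreich 2017); see also Katz-Samuels and Jamieson (2020).
- The procedure behind the sharp constant screens candidates as in Lai et al. (2011) and keeps a running incumbent as in Assadi and Wang (2020).
- The lower bounds use standard changes of measure (e.g., Garivier et al. 2019).

Two other papers are related. Altschuler et al. (2019) study best arm identification under partial identification, but ask for an arm that is good up to unavoidable bias with high probability, which gives no credit for hedging. Dughmi et al. (2017) implement choice probabilities exactly from samples, but allow the sample size to be unbounded.

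Section 2.1 sets up the problem and section 2.2 constructs the tournament. Section 2.3 characterizes the value function, section 2.4 compares designs, and section 2.5 allows $p$ to be unknown. Section 3 concludes. Proofs are in the appendix.

## 2 Analysis of the Treatment Choice Problem

### 2.1 Setup and Notation

There are $K\ge2$ treatments with potential outcomes in $[0,1]$. A known fraction $p\in(0,1)$ of the population is observable. Write
$$q\equiv1-p,\qquad \beta\equiv Kp/q .$$
Treatment $k$ has mean outcome $\mu_k$ in the observable part of the population and $\nu_k$ in the rest. A state specifies the distribution of potential outcomes in both parts and is unrestricted.

The planner samples $N$ subjects independently from the observable part. A *design* assigns each subject to one treatment, possibly at random and in response to earlier outcomes. A *rule* then selects a treatment $J$, again possibly at random. A *procedure* is a design together with a rule. Let $a_k\equiv\Pr(J=k)$ and $m\equiv\mathbb E\mu_J$. Regret is
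$$\max_j(p\mu_j+q\nu_j)-\sum_ka_k(p\mu_k+q\nu_k).$$

The data do not depend on $\nu$. For given $j$, the worst case has $\nu_j=1$ and $\nu_k=0$ for $k\neq j$. Worst-case regret is therefore
$$\sup\ \max_j\ \{p(\mu_j-m)+q(1-a_j)\},\tag{1}$$
where the supremum is over observable distributions. This equals $V_\infty+\mathcal E$, where
$$V_\infty\equiv q\Big(1-\frac1K\Big),\qquad \mathcal E\equiv\sup\ \max_j\Big\{p(\mu_j-m)-q\Big(a_j-\frac1K\Big)\Big\}.$$
I call $\mathcal E$ the *excess regret* of the procedure. States with equal $\mu_k$ show that $\mathcal E\ge0$, even for a planner who knows the observable distributions. A procedure with $\mathcal E=0$ is thus exactly minimax regret optimal, and infinite data cannot improve on it.

I compare three nested classes of designs.

- A design is *conventional* if subjects are assigned independently, with probabilities that are fixed in advance and may vary across subjects. Since subjects are i.i.d., this includes every design with fixed arm sizes. It covers both designs analyzed by Stoye (2007a).
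- A design has *one wave* if all assignments are drawn, from any joint distribution, before any outcome is seen.
- The largest class contains all designs.

Let $N^{\rm con}(\varepsilon)\ge N^{\rm one}(\varepsilon)\ge N^{\rm all}(\varepsilon)$ be the smallest sample sizes with which these classes achieve $\mathcal E\le\varepsilon$. Let $V_N$ be the minimax regret value over all procedures with $N$ subjects.

Every procedure below first replaces each outcome by a coin toss with that success probability, following Schlag (2006). Observations on treatment $k$ are then Bernoulli with mean $\mu_k$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide only universal positive constants.

### 2.2 Treatment Rules

The constructions keep track of the following property.

**Definition 1** *A procedure has grade $(x,\gamma)$, where $x>0$ and $\gamma\ge0$, if in every state and for every $j$,*
$$Ka_j-1\ \ge\ x(\mu_j-m-\gamma).$$

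**Lemma 1** *A procedure of grade $(x,\gamma)$ with $x\le\beta$ has $\mathcal E\le p\gamma+Kp/x-q$. In particular, grade $(\beta,0)$ implies $\mathcal E=0$.*

The building block is a comparison of two contestants, which may be the same treatment. In a *duel*, a fair coin assigns one new subject to one contestant. That contestant wins if the outcome is a success and loses otherwise. If the first contestant's mean exceeds the second's by $d$, it wins with probability $(1+d)/2$.

For odd $n$, let $B_n\equiv n2^{1-n}\binom{n-1}{(n-1)/2}$.

**Definition 2** *Given $y>0$, let $n$ be the smallest odd integer with $B_n\ge y$. A $y$-match consists of $n$ duels. Each result is independently kept with probability $y/B_n$ and otherwise replaced by a fair coin toss. The contestant with the majority of results wins.*

Write the first contestant's probability of winning as $(1+t_y(d))/2$.

**Lemma 2** *A $y$-match uses at most $\pi y^2/2+2$ subjects, and for all $u,v\in[-1,1]$,*
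$$\frac{t_y(u)}{y}-u+(u-v)\,t_y(u)+v\,t_y(v)\ \ge\ 0 .$$

This inequality allows $x$ to be doubled without error.

**Lemma 3** *Run a procedure of grade $(x,\gamma)$ twice, independently, and select the winner of a $y$-match between the two outputs, where $y\le x$. The resulting procedure has grade*
$$\Big(2x,\ \gamma+\frac1{2y}-\frac1{2x}\Big).$$

**Definition 3** *Given $x>0$, let $L$ be the smallest nonnegative integer with $2^L\ge x$, and let $x_\ell\equiv2^{\ell-L}x$. The $x$-tournament draws $2^{L+1}$ entrants uniformly and with replacement from the treatments and runs a knockout competition among them. Round $0$ consists of $x_0$-matches, and round $\ell=1,\dots,L$ of $x_{\ell-1}$-matches. The champion is selected.*

The first main result follows.

**Theorem 4** *For every $K\ge2$ and $p\in(0,1)$, the $\beta$-tournament has worst-case regret exactly $V_\infty$ and uses at most $\max\{1,\frac\pi4\beta^2+6\beta\}$ subjects. Every procedure with worst-case regret $V_\infty$ uses at least $\frac14\beta^2$ subjects.*

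Thus, additional observations become worthless at a finite sample size for any number of treatments, and for large $\beta$ that size is determined within a factor of about $\pi$. With 64 treatments and half the population unobservable, it lies between 1,024 and 3,600. The tournament is very unbalanced: its final match uses about half of all subjects.

### 2.3 Value Function

The next result describes the approach to $V_\infty$, uniformly in all parameters. Define
$$G(\varepsilon)\equiv\frac{Kp^2}{(q+\varepsilon)(q/K+\varepsilon)} .$$

**Theorem 5** *For $K\ge2$, $p\in[1/2,1)$ and $\varepsilon\in[0,1/32]$,*
$$N^{\rm all}(\varepsilon)\asymp G(\varepsilon).$$

The upper bound is achieved by a tournament with shortened late rounds. There are three regimes.

- If $\varepsilon\ge q$, missing data are negligible and the familiar order $K/\varepsilon^2$ applies.
- If $q/K\le\varepsilon\le q$, the order is $K/(q\varepsilon)$.
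- If $\varepsilon\le q/K$, the order is that of exact optimality, $K^2/q^2$.

The middle regime spans a factor $K$ in $\varepsilon$, which is why it cannot be seen with two treatments. In its interior, the value function has a sharp expansion.

**Theorem 6** *Fix $p\in(0,1)$. If $K\to\infty$, $N/K\to\infty$ and $N(\log K)^3/K^2\to0$, then*
$$V_N=(1-p)\Big(1-\frac1K\Big)+(1+o(1))\,\frac{Kp^2}{8(1-p)N}.$$

### 2.4 Optimal Sample Design

A tournament is both adaptive and randomly unbalanced. The following theorem separates the contributions of these two features.

**Theorem 7** *Let $K\ge2$, $p\in[1/2,1)$ and $\varepsilon\in[0,1/32]$.*

*(i) Conventional designs satisfy*
$$\frac{1}{\log K}\cdot\frac{Kp^2}{(q/K+\varepsilon)^2}\ \lesssim\ N^{\rm con}(\varepsilon)\ \lesssim\ \log K\cdot\frac{Kp^2}{(q/K+\varepsilon)^2}.$$

*(ii) If $\varepsilon\ge2q/K$, one-wave designs satisfy*
$$N^{\rm one}(\varepsilon)\asymp G(\varepsilon)\log\Big(2+\frac{K\varepsilon}{q+\varepsilon}\Big).$$

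The lower bound in (i) holds whatever rule is applied to the data. For fixed $p$ and $N=K^{3/2}$, for example, the best excess regret has order $K^{-1/2}$, whereas conventional designs achieve only $K^{-1/4}$, up to logarithms.

By (ii), almost all of this gain is available in one wave. The design creates trial arms whose sizes decline roughly like the inverse square of their rank and fills each arm with a randomly drawn treatment. The rule picks the arm with the highest lower confidence bound. The lottery is essential, since (i) covers unequal arm sizes that are attached to treatments in advance.[^1]

[^1]: Fixed arm sizes can be strictly suboptimal even for $K=2$, so the claims about stratified samples in Stoye (2007a, theorem 4 and propositions 5 and 6) need qualification. Take two subjects per arm, with success counts $X_1,X_2$, and let $\delta(X_1,X_2)$ be the probability of selecting treatment 1. First-order conditions at $\mu_1=\mu_2=\mu$ show that $\mathcal E=0$ requires $\mathbb E[\delta\cdot(X_1-X_2)]=(p/q)\mu(1-\mu)$ for all $\mu$. In the basis $\mu^i(1-\mu)^{4-i}$, the coefficients for $i=2$ give $p/q=\delta(2,0)-\delta(0,2)$, so $p\le1/2$. Coin-toss assignment achieves $\mathcal E=0$ up to $p=3/5$. No proof here relies on those results.

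### 2.5 Unknown Propensity Score

Stoye's (2007a) treatment of unknown $p$ carries over. Since $\mu_j-m=\sum_{k\ne j}a_k(\mu_j-\mu_k)\le1-a_j$, expression (1) is nonincreasing in $p$ for any fixed procedure. If $p$ is known only to lie in $[\underline p,\overline p]\subset(0,1)$, all of the above results therefore apply with $p=\underline p$.

## 3 Summary and Outlook

For any number of treatments, a finite tournament is exactly as good in minimax regret terms as complete knowledge of the observable population. On the way to that limit, excess regret falls like $1/N$, provided that the trial is randomly and heavily unbalanced. These conclusions concern worst-case regret only. A planner who also wants to estimate every treatment effect has separate reasons for balance.

Some gaps remain. The leading constant in Theorem 4 is only confined to $[1/4,\pi/4]$, and Theorem 7(i) leaves logarithmic factors open. I have not determined whether one wave can achieve excess regret exactly zero with order $\beta^2$ subjects; Theorem 7(ii) reaches $2q/K$ at that size. Finally, the observable fraction is common to all treatments. Optimal design under attrition that varies by treatment is not covered.

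## A Proofs

**Lemma 1** Since $q/K=p/\beta$, the grade implies
$$p(\mu_j-m)-q\Big(a_j-\frac1K\Big)\le p\gamma+p(Ka_j-1)\Big(\frac1x-\frac1\beta\Big)\le p\gamma+\frac{Kp}x-q.\qquad\square$$

**Lemma 2** Because $B_{n+2}/B_n=(n+2)/(n+1)$, the sequence $B_n/\sqrt n$ decreases. By Stirling's formula, its limit is $\sqrt{2/\pi}$. Hence every odd $n\ge\pi y^2/2$ has $B_n\ge y$, which bounds the sample size.

The expected sign of a sum of $n$ independent $\pm1$ variables with mean $s$ has derivative $B_n(1-s^2)^{(n-1)/2}$ in $s$. Thus $t_y(d)=T(yd)$, where $T$ is odd and increasing on $[-B_n,B_n]$, with
$$T'(U)=(1-U^2/B_n^2)^{(n-1)/2},\qquad T(B_n)=1.$$
I claim that
$$T_0(U)\equiv\frac U{\sqrt{1+U^2}}\le T(U)\le U\qquad\text{for }0\le U\le B_n.$$
The upper bound follows from $T'\le1$. For the lower bound,
$$\log\frac{T'(U)}{T_0'(U)}=\frac{n-1}2\log\Big(1-\frac{U^2}{B_n^2}\Big)+\frac32\log(1+U^2)$$
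is concave in $U^2$ and vanishes at zero. So $T-T_0$ first increases and then possibly decreases. It is nonnegative at both endpoints, hence throughout.

With $U=yu$ and $V=yv$, it remains to show that
$$h(U,V)\equiv T(U)-U+(U-V)T(U)+VT(V)\ge0 .$$
We have $h(U,V)=h(U,0)+V(T(V)-T(U))$, and the last term is nonnegative unless $V$ lies between $0$ and $U$. It therefore suffices to consider $V$ between $0$ and $U$, inclusive.

If $U\le V\le0$, then $T(U)-U$, $(U-V)T(U)$ and $VT(V)$ are all nonnegative.

If $0\le V\le U$, then $T(U)$ and $T(V)$ have nonnegative coefficients in $h$. Replace them by their lower bounds $b=T_0(U)$ and $rb=T_0(V)$, where $r\in[0,1]$. Using $U=b/\sqrt{1-b^2}$ and $V=rb/\sqrt{1-r^2b^2}$,
$$h(U,V)\ge b\Big(1-\sqrt{\frac{1-b}{1+b}}\Big)-\frac{b^2r(1-r)}{\sqrt{1-r^2b^2}}\ge\frac{b^2}{1+b}-b^2r\sqrt{1-r}\ge0 .$$
The second inequality uses $\sqrt{1-w}\le1-w/2$ and $1-r^2b^2\ge1-r$. The third uses $r\sqrt{1-r}\le1/2$. $\square$

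**Lemma 3** Let $J_1,J_2$ be the two outputs and let primes refer to the new procedure. Put $t=t_y$, $u=\mu_j-\mu_{J_2}$ and $v=\mu_{J_1}-\mu_{J_2}$. Since $J_1,J_2$ are i.i.d. and $t$ is odd,
$$a_j'=a_j\big(1+\mathbb Et(u)\big),\qquad m'=m+\tfrac12\mathbb E[vt(v)].\tag{2}$$
Because $0\le1+\mathbb Et(u)\le2$, the grade gives
$$Ka_j'\ge\big(1+x(\mu_j-m)\big)\big(1+\mathbb Et(u)\big)-2x\gamma.$$
The variables $u$ and $u-v=\mu_j-\mu_{J_1}$ are independent, and both have mean $\mu_j-m$. Hence
$$
\begin{aligned}
Ka_j'-1-2x(\mu_j-m')&\ge\mathbb E\big[t(u)+x\{-u+(u-v)t(u)+vt(v)\}\big]-2x\gamma\\
&\ge(1-x/y)\,\mathbb Et(u)-2x\gamma\\
&\ge-2x\Big(\gamma+\frac1{2y}-\frac1{2x}\Big).
\end{aligned}
$$
The second line is Lemma 2. The third uses $y\le x$ and $t\le1$. $\square$

**Preliminaries on lower bounds** Let $P_0$ denote the law of the experiment when all observable outcomes are Bernoulli with mean $1/2$. Take $\Delta\in(0,1/4]$ and $s\in\{0,\Delta/K\}$. Let $P_j$ denote the law when they are Bernoulli with $\mu_j=1/2-s+\Delta$ and $\mu_k=1/2-s$ for $k\ne j$. Write $b_j=P_j(J=j)$.

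Under $P_j$, we have $\mu_j-m=\Delta(1-b_j)$. So $\mathcal E\le\varepsilon$ implies
$$b_j\ge\frac1K+g\quad\text{for all }j,\qquad g\equiv\frac{p\Delta(1-1/K)-\varepsilon}{q+p\Delta}.\tag{3}$$

Let $\mathrm{kl}$ denote Bernoulli relative entropy and let $N_k$ be the number of subjects given treatment $k$. For any design, the chain rule gives $\mathrm{KL}(P_0\|P_j)=\sum_k\mathbb E_0[N_k]\,\mathrm{kl}(\frac12,\mu_k)$, with $\mu$ as under $P_j$. Also, $\mathrm{kl}(\frac12,\frac12+w)\le2w^2/(1-4w^2)$.

Take $s=\Delta/K$, apply data processing to the event $\{J=j\}$, and average over $j$ using joint convexity of $\mathrm{kl}$. Whenever $g\ge0$, this yields
$$\mathrm{kl}\Big(\frac1K,\frac1K+g\Big)\le\frac{2N\Delta^2(K-1)}{K^2(1-4\Delta^2)}.\tag{4}$$

**Theorem 4** Consider the $x$-tournament. Since $x_0\le1=B_1$, an $x_0$-match uses one subject and has $t_{x_0}(d)=x_0d$. Let $\bar\mu=\sum_k\mu_k/K$. By (2), the winner of such a match between two uniform draws satisfies $Ka_j=1+x_0(\mu_j-\bar\mu)$ and $m\ge\bar\mu$. It thus has grade $(x_0,0)$.

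By Lemma 3 and induction, a winner of round $\ell$ has grade $(x_\ell,0)$. The champion has grade $(x,0)$. For $x=\beta$, Lemma 1 gives $\mathcal E=0$.

If $x\le1$, one subject is used. Otherwise $2^L<2x$, and round $\ell\ge1$ has $2^{L-\ell}=x/(2x_{\ell-1})$ matches. If these are $y_\ell$-matches, Lemma 2 bounds the total number of subjects by
$$2^L+\sum_{\ell=1}^L2^{L-\ell}\Big(\frac\pi2y_\ell^2+2\Big)\le6x+\frac{\pi x}4\sum_{\ell=1}^L\frac{y_\ell^2}{x_{\ell-1}}.\tag{5}$$
For $y_\ell=x_{\ell-1}$, the last sum is at most $x$.

For the lower bound, set $\varepsilon=0$ in (4) and let $\Delta\to0$. Then $g\sim(p/q)\Delta(K-1)/K$, and the left side of (4) is asymptotic to
$$\frac{g^2K^2}{2(K-1)}=\Big(\frac pq\Big)^2\frac{\Delta^2(K-1)}2\,(1+o(1)).$$
It follows that $N\ge\beta^2/4$. $\square$

**Theorem 5** Since $G(0)=\beta^2$ and $\beta\ge2$, Theorem 4 covers $\varepsilon=0$. Let $\varepsilon>0$.

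*Upper bound.* Put $x=Kp/(q+\varepsilon/2)>1$ and $H=5p/\varepsilon$. Run the $x$-tournament, but in round $\ell\ge1$ use $y_\ell$-matches with
$$y_\ell=\min\{x_{\ell-1},(H^2x_{\ell-1})^{1/3}\}.$$
Rounds with $x_{\ell-1}\le H$ add no error in Lemma 3. Because $\sum_{i\ge0}2^{-i/3}<5$, the others add at most $5/(2H)=\varepsilon/(2p)$ in total. Lemma 1 gives $\mathcal E\le\varepsilon$.

The two groups of rounds contribute at most $2H$ and $5H$ to the last sum in (5). That sum is therefore at most
$$\min\{x,7H\}\le\min\Big\{\frac p{q/K},\frac{35p}{\varepsilon}\Big\}\le\frac{36p}{q/K+\varepsilon}.$$
Since $\min\{x,7H\}\ge1$ and $x\le2Kp/(q+\varepsilon)$, expression (5) is $\lesssim G(\varepsilon)$.

*Lower bound.* Take $\Delta=4\varepsilon/p\le1/4$. Then $g\ge g_0\equiv\varepsilon/(q+4\varepsilon)$. Use $\mathrm{kl}(a,b)\ge(b-a)^2/(2b)$ for $b\ge a$ in (4) to get
$$N\ge\frac{3Kg_0^2}{16\Delta^2(g_0+1/K)}=\frac{3Kp^2}{256(q+4\varepsilon)\big(\varepsilon+(q+4\varepsilon)/K\big)}\ge\frac{G(\varepsilon)}{1024}.\qquad\square$$

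**Theorem 6** Fix $\eta\in(0,1/2)$. Limits are taken with $p$ and $\eta$ fixed, and $K$ is assumed large.

*Step 1: Lower bound.* Suppose that $\mathcal E\le\varepsilon\equiv(1-\eta)Kp^2/(8qN)$ along a subsequence. Then $\varepsilon\to0$ and $K\varepsilon\to\infty$. With $\Delta=2\varepsilon/p$, we have $g\sim\varepsilon/q$ and
$$\mathrm{kl}\Big(\frac1K,\frac1K+g\Big)\ge g-\frac{\log(1+Kg)}K\sim\frac\varepsilon q.$$
The right side of (4) is asymptotic to $(1-\eta)\varepsilon/q$, a contradiction.

*Step 2: A procedure with random sample size.* Define
$$c_\eta=\frac{(1+\eta)^4(1+2\eta)}{1-\eta},\quad\theta=\frac{c_\eta\beta}{8N},\quad h=\frac1\eta,\quad A=\Big\lceil\frac{\log\beta}{(\eta\theta)^2}\Big\rceil,\quad\omega=\frac\eta A.$$
By assumption, $\theta\to0$ and $\beta\theta/(\log\beta)^3\to\infty$.

Draw $M=M_1+M_2\le3\beta$ challengers independently and uniformly from the treatments. The first $M_1=\lceil(1+\eta)\beta/(8h)\rceil$ have margin $\theta_r=\theta$. The remaining $M_2=\lceil2\beta\rceil$ have margin $\theta_r=\sqrt\theta$.

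Start with an arbitrary incumbent and the standard $y_0=0$. Screen challenger $r$ one subject at a time, and let $S_n$ be its number of successes after $n$ subjects. After each subject:

1. With probability $\omega$, end screening and *audit* the challenger on $A$ new subjects, obtaining a sample mean $W_r$.
2. Otherwise, dismiss it if $S_n+h\le n(y_{r-1}+\theta_r)$, and continue if not.

An audited challenger with $W_r>y_{r-1}$ *takes over* as incumbent, and $y_r=W_r$. In all other cases, $y_r=y_{r-1}$. The final incumbent is selected.

For the analysis, draw in advance each challenger's infinite screening sequence, geometric audit time $D_r$, and audit mean $W_r$. Let
$$Q_r=\min_{1\le n<D_r}\frac{S_n+h}n-\theta_r,$$
with $Q_r=\infty$ if $D_r=1$. Then $r$ takes over iff $\min\{Q_r,W_r\}>y_{r-1}$. Since $y_r$ is nondecreasing, it follows that $\min\{Q_r,W_r\}\le y_M$ for all $r$.

*Step 3: Its grade.* The final standard exceeds the incumbent's mean by at most the largest positive audit error. The sub-Gaussian maximal inequality gives
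$$m\ge\mathbb Ey_M-\sqrt{\log(M+1)/(2A)}\ge\mathbb Ey_M-\eta\theta.$$

Replace challenger $r$ by treatment $j$ with fresh variables $(Q_r',W_r')$. Suppose that $\min\{Q_r',W_r'\}$ exceeds the value $y_M$ from the original run. Then the replacement takes over, and by the last observation in step 2 it is never displaced. Therefore
$$Ka_j\ge\sum_r\Pr\big(\min\{Q_r',W_r'\}>y_M\big).\tag{6}$$

Condition on $y_M$ and suppose that $u\equiv\mu_j-y_M-\theta>0$. Then $\Pr(W_r'>y_M)\ge1-e^{-2A\theta^2}=1-o(1)$, and $W_r'$ is independent of $Q_r'$. If $d\equiv\mu_j-y_M-\theta_r>0$, Hoeffding's lemma shows that $\exp\{-8d(S_n'-n(y_M+\theta_r))\}$ is a supermartingale. By Ville's inequality,
$$\Pr(Q_r'>y_M)\ge1-e^{-8hd}.$$

If $u\le2\sqrt\theta$, the first $M_1$ challengers contribute at least $8hM_1u(1-o(1))\ge\beta u$ to the conditional version of the sum in (6). If $u>2\sqrt\theta$, the last $M_2$ have $d\ge u/2$ and contribute at least $2\beta(1-e^{-4u})(1-o(1))\ge\beta u$, since $u\le1$. The $o(1)$ terms are uniform over states. For $u\le0$, the bound $\beta u$ is trivial. Thus
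$$Ka_j\ge\beta(\mu_j-\mathbb Ey_M-\theta),$$
and the procedure has grade $(\beta,(1+\eta)\theta+1/\beta)$.

*Step 4: Expected cost of a challenger.* Let $C_r$ be the number of subjects used on challenger $r$. Let $\mathbb E_{r-1}$ condition on earlier challengers, and let $\pi_r$ be the corresponding conditional probability of a takeover.

Condition further on the challenger's mean $\mu$, and let $\sigma$ be its expected screening time. It is audited with probability $\omega\sigma$, so its expected cost is $(1+\eta)\sigma$.

If $\mu\le y_{r-1}+\eta\theta$, note that $n(y_{r-1}+\theta_r)-S_n\le h+2$ when screening stops. Wald's identity gives $\sigma\le(h+2)/((1-\eta)\theta_r)$. If $\mu>y_{r-1}+\eta\theta$, an audit leads to a takeover with probability at least $1/2$, so the takeover probability is at least $\omega\sigma/2$. Averaging over $\mu$,
$$\mathbb E_{r-1}C_r\le(1+\eta)\Big[\frac{h+2}{(1-\eta)\theta_r}+\frac{2\pi_r}\omega\Big].\tag{7}$$

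*Step 5: Takeovers are rare.* Let $F(y)=\Pr(W_1>y)$. Let $\xi_r$ indicate that $F(y_{r-1})>1/M$ and $F(y_r)\le F(y_{r-1})/2$. Always, $\sum_r\xi_r\le1+\log_2M$.

Write $y=y_{r-1}$. If $F(y)\le1/M$, then $\pi_r\le1/M$. Otherwise, $\mathbb E_{r-1}\xi_r\ge\pi_r/2$, for the following reason. The event $\{F(W_r)\le F(y)/2\}$ is increasing in $W_r$, is contained in $\{W_r>y\}$, and has probability at least $F(y)/2$. Moreover, $\Pr(Q_r>y\mid W_r)$ is nondecreasing in $W_r$. This holds because $Q_r$ and $W_r$ are independent given $\mu$, $Q_r$ is stochastically increasing in $\mu$, and the binomial family has monotone likelihood ratio. Chebyshev's association inequality, applied conditionally on $W_r>y$, proves the claim.

Now $\exp\sum_{i\le r}(\frac12\mathbb E_{i-1}\xi_i-\xi_i)$ is a supermartingale. By Markov's inequality, with probability at least $1-\beta^{-2}$,
$$\sum_r\pi_r\le1+4(1+\log_2M+2\log\beta)=O(\log\beta).\tag{8}$$

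*Step 6: Fixed sample size.* Let $b=A+\lceil3\log\beta/\omega\rceil$. Since $C_r\le D_r+A$, all $C_r$ are at most $b$ with probability at least $1-3\beta^{-2}$. By convexity and $e^\eta-1\le\eta(1+\eta)$,
$$\mathbb E_{r-1}\exp\{\eta\min\{C_r,b\}/b\}\le\exp\{\eta(1+\eta)\mathbb E_{r-1}C_r/b\}.$$
Hence, with probability at least $1-\beta^{-2}$,
$$\sum_r\min\{C_r,b\}\le(1+\eta)\sum_r\mathbb E_{r-1}C_r+\frac{2b\log\beta}\eta.$$

The quantities $b\log\beta$, $(\log\beta)/\omega$ and $M_2/\sqrt\theta$ are all $o(\beta/\theta)$. Together with (7) and (8), this shows that in every state, with probability at least $1-5\beta^{-2}$,
$$\sum_rC_r\le\Big(\frac{c_\eta}{1+\eta}+o(1)\Big)\frac\beta{8\theta}\le N.$$

Stop the procedure if it exhausts $N$ subjects. This changes $m$ and each $a_j$ by at most $5\beta^{-2}$. By Lemma 1,
$$\mathcal E\le p(1+\eta)\theta+\frac p\beta+5\beta^{-2}=(1+\eta+o(1))\,c_\eta\,\frac{Kp^2}{8qN}.$$
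Let $\eta\to0$ here and in step 1. $\square$

**Theorem 7(i)** Write $w=q/K+\varepsilon$.

*Upper bound.* If $\varepsilon\ge2q/K$, give each treatment $n=\lceil2p^2\log K/\varepsilon^2\rceil$ subjects and select the largest sample mean $\hat\mu_k$. Then
$$\mu_j-m\le\mathbb E\max_k(\hat\mu_k-\mu_k)\le\sqrt{\log K/(2n)},$$
so $\mathcal E\le\varepsilon/2+q/K\le\varepsilon$.

If $\varepsilon<2q/K$, give each treatment as many subjects as the whole $\beta$-tournament uses, and simulate the tournament on the stored outcomes. This takes $\lesssim K\beta^2\lesssim Kp^2/w^2$ subjects.

*Lower bound.* Put $\Delta=64w/p$ and $\lambda=\log K$. If $K<64$ or $2\lambda\Delta>1$, then $q+\varepsilon\lesssim w\log K$, and the claim follows from Theorem 5.

Otherwise, use the states with $s=0$. By (3), $g\ge31w/(Kw+64w)$, so $b_j\ge16/K$ for all $j$. Let $\pi_{ij}$ be the probability that subject $i$ receives treatment $j$, and let $n_j=\sum_i\pi_{ij}$ and $\alpha_j=P_0(J=j)$. Since $\sum_j(\alpha_j+n_j/N)=2$, some $j$ has both $\alpha_j\le2/K$ and $n_j\le2N/K$.

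For this $j$, independence across subjects gives
$$\mathbb E_0\Big(\frac{dP_j}{dP_0}\Big)^\lambda=\prod_i\big(1+\pi_{ij}(\kappa-1)\big)\le e^{n_j(\kappa-1)},$$
where
$$\kappa=\tfrac12\big[(1+2\Delta)^\lambda+(1-2\Delta)^\lambda\big]\le\cosh(2\lambda\Delta)\le1+4\lambda^2\Delta^2.$$
By Hölder's inequality,
$$\frac{16}K\le b_j\le\alpha_j^{1-1/\lambda}e^{4n_j\lambda\Delta^2}\le\frac{2e}K\,e^{4n_j\lambda\Delta^2}.$$
Since $8/e>e$, we get $4n_j\lambda\Delta^2\ge1$. Thus $N\ge K/(8\Delta^2\log K)$. $\square$

**Theorem 7(ii)** Write $\rho=K\varepsilon/(q+\varepsilon)$.

*Upper bound.* Put
$$x=\frac{Kp}{q+\varepsilon/4},\qquad\eta=\frac\varepsilon{16p},\qquad r_0=4x\eta=\frac{K\varepsilon}{4q+\varepsilon}\in[2/5,\rho].$$
Create arms $r=0,\dots,\lceil2x\rceil$ with widths and sizes
$$w_r=\eta+\frac r{4x}=\frac{r_0+r}{4x},\qquad n_r=\Big\lceil\frac{2\log(r_0+r+2)}{w_r^2}\Big\rceil.$$
Fill each arm with an independent, uniformly drawn treatment. Let $\mu_{(r)}$ and $\hat\mu_{(r)}$ be the arm's true and sample means. Select the treatment in an arm that maximizes $\hat\mu_{(r)}-w_r$, and let $Y$ be the positive part of this maximum.

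Integrating Hoeffding's inequality gives
$$\mathbb E(\hat\mu_{(r)}-\mu_{(r)}-w_r)_+\le\frac{e^{-2n_rw_r^2}}{4n_rw_r}\le\frac{w_r}{4(r_0+r+2)^4}\le\frac{\eta}{4r_0(r+2)^3}.$$
These bounds sum to at most $\eta$, so $m\ge\mathbb EY-\eta$.

Given that arm $r$ holds treatment $j$, its score is at least $\mu_j-2w_r$ with probability at least $1/2$, independently of the other arms. Their scores retain their unconditional law, under which they are bounded by $Y$. For any $u\le1$, at least $2x(u-2\eta)$ arms have $2w_r<u$. Therefore
$$Ka_j\ge\frac12\sum_r\Pr(Y<\mu_j-2w_r)\ge x(\mu_j-\mathbb EY-2\eta)\ge x(\mu_j-m-3\eta).$$
It follows that
$$p(\mu_j-m)-q\Big(a_j-\frac1K\Big)\le3p\eta+a_j\Big(\frac{Kp}x-q\Big)+\frac qK\le\frac{3\varepsilon}{16}+\frac\varepsilon4+\frac\varepsilon2<\varepsilon.$$
The number of subjects is at most
$$2x+2+32x^2\sum_{r\ge0}\frac{\log(r_0+r+2)}{(r_0+r)^2}\ \lesssim\ \frac x\eta\log(2+r_0)\ \lesssim\ G(\varepsilon)\log(2+\rho).$$

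*Lower bound.* Use $s=0$ and $\Delta=4\varepsilon/p$, and put $R=K\varepsilon/(q+4\varepsilon)\ge\rho/4$. If $R<2$, Theorem 5 suffices, so assume $R\ge2$. By (3),
$$\sum_j\big[P_j(J=j)-P_0(J=j)\big]\ge R.$$

Condition on the assignments, whose law does not depend on the state. Let $\alpha_j$ be the conditional probability of $J=j$ under $P_0$. The conditional chi-square divergence of $P_j$ from $P_0$ is
$$\chi_j=(1+4\Delta^2)^{N_j}-1\le4N_j\Delta^2e^{4N_j\Delta^2}.$$
The conditional version of the $j$th summand is at most $\min\{1,\sqrt{\alpha_j\chi_j}\}$.

Put $I=N\Delta^2$. At most $8I/\log R$ treatments have $N_j\Delta^2>\frac18\log R$. By Cauchy–Schwarz, the others contribute at most $2\sqrt I\,R^{1/4}$ together. Averaging over assignments,
$$R\le\frac{8I}{\log R}+2\sqrt I\,R^{1/4}.$$
One of the two terms is at least $R/2$. Since $\sqrt R\ge\log R$, either case gives $I\ge R\log R/16$. Hence
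$$N\ge\frac{p^2R\log R}{256\,\varepsilon^2}\gtrsim G(\varepsilon)\log(2+\rho).\qquad\square$$
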